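# When You Don't See What Your Evaluator Saw: Limits of Reward Identifiability in RLHF with Unrecorded Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang et al. (2024) determine what reinforcement learning from human feedback (RLHF) can learn from an evaluator with partial observations, provided the learner has a record of those observations. They ask what remains identifiable without the record, and give sufficient conditions. How far can their theory be extended? We show that for a Bayesian evaluator, losing the record creates no new ambiguity under any observation kernel. We then show that this characterizes Bayes' rule among continuous updating rules that exclude impossible trajectories. For every other such rule on at least three trajectories, we construct an environment where recorded feedback identifies the return function, but two return functions with opposite optimal actions produce identical unrecorded feedback. Finally, we determine the statistical price of the missing record. Suppose there are $d$ states, the horizon is $T$, each state has at most $m$ possible observations, and the evaluator raises likelihoods to a known power $\alpha$. The minimax error after $N$ comparisons is of order $\min\{1,d/N\}$ with the record and $\min\{1,\sqrt{d/N}+(\alpha-1)^2T\log^2 m\}$ without it.

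## 1 Introduction

In RLHF, a reward function is inferred from a person's comparisons of trajectories (Christiano et al., 2017). When the person sees only part of each trajectory, these comparisons reflect beliefs about what happened. Lang et al. (2024) show that a learner who knows how the beliefs are formed can recover the return function up to a constant and a linear subspace, called the *ambiguity*.

That result requires the learner to know which observations each comparison was based on. Often it does not. A training pipeline can store an agent's entire log, but it usually cannot store which lines the evaluator noticed. Lang et al. raise this case as their Question C.6. They show that nothing is lost if the observation kernel defines an injective operator on functions of observations. This condition fails whenever there are more observation sequences than state sequences, for example when every line of a log is independently read or skipped.

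Consider first an example, developed in Section 4.3. An agent chooses between two procedures and produces a noisy log. The evaluator knows the noise distribution and updates almost correctly, using likelihoods raised to the power $0.99$. The learner knows all of this. With a record of the observations, the ambiguity vanishes, and on long logs a constant number of comparisons reveals the preferred procedure. Without the record, *every comparison is exactly a fair coin flip*.

No such example exists for a Bayesian evaluator. Theorem 4.1 shows that the ambiguity is then the same with and without the record, with no assumption on the kernel. Our main result, Theorem 4.4, shows that this cannot be pushed further. Within a broad class of updating rules, every rule other than Bayes' rule has an environment in which the missing record makes the optimal policy unidentifiable.

We then ask how much data the record is worth. Theorem 5.1 gives matching upper and lower bounds. For Bayesian evaluators, reaching error $\epsilon$ takes order $d/\epsilon$ comparisons with the record and order $d/\epsilon^2$ without it. For evaluators who use a power $\alpha\ne1$, there is also an error floor, which becomes constant at horizons of order $(\alpha-1)^{-2}$.

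## 2 Related work

Skalse et al. (2023) characterize reward identifiability under full observability. Lang et al. (2024) treat partial observability and are the closest prior work. For unrecorded observations, their Theorem C.9 assumes injectivity, and their Corollary C.14 covers Bayesian evaluators with a square, invertible kernel. Lang and Forré (2025) extend the theory to beliefs over features, with feedback still indexed by known observations. Zolnouri and Cayci (2026) bound the effect of inexact dynamics when observation histories are part of the data.

Siththaranjan et al. (2024) show that standard RLHF aggregates over hidden context by Borda count. Xing (2026) studies evaluators whose attention scales reward differences, proving non-identifiability for unknown attention and a quadratic loss of information at low attention. Our $\sqrt{d/N}$ lower bound uses the same attenuation effect. Our impossibility results, however, hold for every learner even when the entire evaluator model is known. The rate $d/N$ is classical for fully observed comparisons (Shah et al., 2016).

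In economics, Caplin and Martin (2015) and Gualdani and Sinha (2019) study Bayesian agents whose information structure is unknown to the analyst. Shi et al. (2018) use monotonicity of choice probabilities for identification, as we do in Theorem 4.1. Our updating rules are the belief distortions of de Clippel and Zhang (2022), with two regularity conditions. Among such distortions, Whitmeyer (2023) characterizes Bayes' rule by the value of information to the agent. Our criterion is what an observer can learn about the agent. One ingredient, Lemma B.2, is a variant of known axiomatic results (Billot et al., 2005; Chambers et al., 2024). The new step is the construction in Proposition B.1, which connects those axioms to identifiability.

## 3 Reward identifiability from recorded observations

We first recall the model of Lang et al. (2024).

### 3.1 Environments and beliefs

Consider a finite Markov decision process (MDP) with states $\mathcal S$, horizon $T$ and discount factor $\gamma$. Let $X$ be the set of possible state sequences $x=(s_0,\dots,s_T)$. A reward function $R\in\mathbb R^{\mathcal S}$ has the return function $G=\mathbf\Gamma R$, where $G(x)=\sum_t\gamma^tR(s_t)$. A policy is optimal if it maximizes the expected return.

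The human sees a sequence $y=(o_0,\dots,o_T)$ over a finite alphabet, drawn with probability $O(y\mid x)=\prod_tP_O(o_t\mid s_t)$. Let $Y$ be the set of possible observation sequences. The human forms a belief $B(\cdot\mid y)$ on $X$ and values $y$ at
$$(\mathbf BG)(y)=\sum_xB(x\mid y)G(x).$$
The human is *Bayesian* if $B(x\mid y)\propto\mu(x)O(y\mid x)$ for a prior $\mu$ of full support. This prior need not match the agent's actual policy.

### 3.2 Recorded and unrecorded feedback

For any function $f$, write $\partial f(a,b)=f(a)-f(b)$, and let $\sigma(a)=1/(1+e^{-a})$. We absorb the known inverse temperature into $G$. When $x$ and $x'$ are compared, the human receives fresh independent observations $y,y'$ and prefers the first with probability
$$q_G(y,y')=\sigma\big(\partial\mathbf BG(y,y')\big).$$
We encode the choice as $Z=1/2$ if the first is preferred and $Z=-1/2$ otherwise.

With *recorded* feedback, the learner receives $(x,x',y,y',Z)$, and unlimited data reveals $q_G$.

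**Proposition 3.1** (Lang et al., 2024, Theorem 5.2). *Two return functions satisfy $q_G=q_{\tilde G}$ if and only if $\tilde G-G$ is a constant plus an element of the ambiguity $\ker\mathbf B\cap\operatorname{im}\mathbf\Gamma$.*

With *unrecorded* feedback, the learner receives $(x,x',Z)$, and unlimited data reveals only
$$p_G(x,x')=\sum_{y,y'}O(y\mid x)\,O(y'\mid x')\,q_G(y,y').$$
Throughout, the learner knows the MDP, $O$ and $B$. Only the reward is unknown.

## 4 The impact of unrecorded observations on identifiability

Clearly $q_G=q_{\tilde G}$ implies $p_G=p_{\tilde G}$. We show that the converse holds for Bayesian humans, and then that it singles them out. We end with an explicit example.

### 4.1 What is lost when the human is Bayesian?

**Theorem 4.1.** *If the human is Bayesian, then in every MDP and for every observation kernel, $p_G=p_{\tilde G}$ if and only if $q_G=q_{\tilde G}$. Hence unrecorded feedback determines $G$ exactly up to a constant and $\ker\mathbf B\cap\operatorname{im}\mathbf\Gamma$.*

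See Appendix A for the proof. The idea is that for any candidate return function $F$, the human's valuation $\mathbf BF(y)$ is a conditional expectation of $F(x)$. The learner can therefore measure how choices correlate with $\mathbf BF(y)$ without seeing $y$.

This also gives a learning algorithm. Put $\psi(a)=\log(2\cosh(a/2))$, so that the cross-entropy loss of a logit $a$ is $\psi(a)-Za$. Splitting off the label-dependent linear term is a device from weakly supervised learning (Quadrianto et al., 2009; Patrini et al., 2016).

**Proposition 4.2.** *Let the human be Bayesian with prior $\mu$. Draw all $x_i,x_i'$ independently from $\mu$, and let $\nu$ be the resulting law of an observation sequence. Then*
$$\hat{\mathcal L}(F)=\mathbb E_{\nu\otimes\nu}\big[\psi(\partial\mathbf BF)\big]-\frac1N\sum_{i=1}^NZ_i\,\partial F(x_i,x_i')$$
*is convex in $F$ and uses only unrecorded feedback. Its expectation is the population cross-entropy loss for recorded feedback.*

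### 4.2 Only Bayes' rule makes the record redundant

A human's way of reasoning should specify beliefs for every kernel. Let $X=\{1,\dots,n\}$, and let $\Delta_n$ be the probability simplex. The *likelihood vector* of $y$ is $\ell_y=(O(y\mid x))_{x\in X}$.

**Definition 4.3** (Updating rule). An *updating rule* is a continuous map $\varphi:\Delta_n\to\Delta_n$ such that $\varphi_x(\ell)=0$ whenever $\ell_x=0$. We extend it to nonzero nonnegative vectors by normalizing the argument. The human *uses* $\varphi$ if $B(\cdot\mid y)=\varphi(\ell_y)$.

Any prior is built into $\varphi$. The support condition says that the human rules out sequences that could not have produced the observation. Lang et al. impose it in their main examples too.

**Theorem 4.4.** *Let $n\geq3$ and let the human use an updating rule $\varphi$. The following are equivalent.*

1. *$\varphi$ is Bayes' rule for some prior of full support.*
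2. *In every MDP with $n$ state sequences and for every observation kernel, $p_G=p_{\tilde G}$ implies $q_G=q_{\tilde G}$.*
3. *In every MDP with $n$ state sequences and for every observation kernel with $\ker\mathbf B=\{0\}$, any two return functions with $p_G=p_{\tilde G}$ have a common optimal policy.*

*If $\varphi$ is not Bayesian, statement 3 fails already with horizon one, two actions, and a kernel whose distributions $O(\cdot\mid x)$ are linearly independent.*

The proof is in Appendix B. In the counterexample, recorded feedback would identify $G$ up to a constant. By linear independence and Theorem 4.1, so would unrecorded feedback from any Bayesian human. The failure thus needs both the missing record and the departure from Bayes' rule.

The construction starts from the fact that a non-Bayesian rule must sometimes value a mixture of two likelihood vectors above both of them. The valuation then rises and falls along a line segment. Observations on the rising and falling parts contribute with opposite signs to $p_G-p_{\tilde G}$. We place many such observations at well-separated values and use a fixed-point argument to cancel all $\binom n2$ entries at once.

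Neither $n\geq3$ nor the support condition can be dropped; see Remark B.3.

### 4.3 An example with no signal

A standard model of imperfect inference (Grether, 1980) is
$$B(x\mid y)\propto\mu(x)\,O(y\mid x)^\alpha,\qquad\alpha>0.$$
We call this an *$\alpha$-human*. Such a human underreacts to evidence if $\alpha<1$ and overreacts if $\alpha>1$.

**Example 4.5.** Fix $\alpha\ne1$, $k\geq2$ and $T\geq1$, and let $\gamma=1$. There is a start state with its own observation, and there are $2k$ states $(c,j)$ with $c\in\{+,-\}$ and $j\in\{1,\dots,k\}$. At the start, the agent chooses a procedure $c$, which then stays fixed. The tag $j$ is drawn uniformly at each step. The human's prior is uniform on the $2k^T$ state sequences.

In state $(c,j)$ the human sees a message $z$ and a displayed tag $j'$. With $\kappa=k^{(\alpha-1)/\alpha}$, messages are distributed as follows.

| Message $z$ | 1 | 2 | 3 | 4 |
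|---|---|---|---|---|
| Probability under $+$ | $\frac{\kappa}{2(1+\kappa)}$ | $\frac1{2(1+\kappa)}$ | $\frac14$ | $\frac14$ |
| Probability under $-$ | $\frac1{2(1+\kappa)}$ | $\frac{\kappa}{2(1+\kappa)}$ | $\frac14$ | $\frac14$ |
| Procedure that copies its tag | $-$ | $+$ | $+$ | $-$ |

If $c$ is the copying procedure for $z$, then $j'=j$. Otherwise $j'$ is uniform. Let $G_0$ be the return function of the reward $R(\pm,j)=\pm1/T$, with reward zero at the start. Thus $G_0=\pm1$ according to the procedure.

**Proposition 4.6.** *For the $\alpha$-human in Example 4.5:*

1. *The ambiguity $\ker\mathbf B\cap\operatorname{im}\mathbf\Gamma$ is zero.*
2. *For all $t\in\mathbb R$ and all $x,x'$, we have $p_{tG_0}(x,x')=1/2$.*
3. *The variance $v$ of $\mathbf BG_0(y)$ is at least $\frac1{400}\min\{1,(\alpha-1)^2T\log^2k\}$. With $N$ recorded comparisons, one can distinguish $G_0$ from $-G_0$ with error probability at most $13/(Nv)$.*

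The proof is in Appendix C. The human's error exactly cancels the real evidence in messages 1 and 2, and creates spurious evidence from messages 3 and 4. A learner with the record sees which procedure the human believed was used, and so learns which one the human likes. Any learner without it has expected regret at least $1$ under $G_0$ or $-G_0$, the same as a random guess.

## 5 The statistical price of unrecorded observations

We now give matching upper and lower bounds for $\alpha$-humans, including the Bayesian case $\alpha=1$.

### 5.1 Measuring the error

An *instance* consists of an MDP with at most $d$ states and horizon $T$, a kernel under which each state has at most $m$ possible observations, and an $\alpha$-human with a prior $\mu$ of full support. The true return function lies in
$$\mathcal G=\{G\in\operatorname{im}\mathbf\Gamma:\|G\|_\infty\leq1\}.$$
The learner chooses $N$ pairs $(x,x')$, possibly adaptively, and outputs $\hat G\in\mathbb R^X$.

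An $\alpha$-human has the same beliefs as a Bayesian who uses the kernel $O_\alpha(y\mid x)\propto O(y\mid x)^\alpha$ and the prior
$$\mu_\alpha(x)\propto\mu(x)\sum_yO(y\mid x)^\alpha.$$
We take $\mu_\alpha$ as the reference distribution. It equals $\mu$ when $\alpha=1$, and also in all our lower-bound instances. With $\nu(y)=\sum_x\mu_\alpha(x)O(y\mid x)$, define
$$\operatorname{err}(\hat G,G)=\operatorname{Var}_{\nu}\big(\mathbf B(\hat G-G)\big).$$
This is zero exactly when $q_{\hat G}=q_G$, so the learner is not charged for the ambiguity of Proposition 3.1. For recorded and unrecorded feedback respectively, let $\mathcal M_{\rm rec}$ and $\mathcal M_{\rm unrec}$ denote
$$\sup_{\text{instances}}\ \inf_{\text{learners}}\ \sup_{G\in\mathcal G}\ \mathbb E\operatorname{err}(\hat G,G).$$

### 5.2 How much data is the record worth?

**Theorem 5.1.** *For all $\alpha>0$, $N,T\geq1$ and $6\leq m\leq d$,*
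$$\mathcal M_{\rm rec}\asymp\min\Big\{1,\frac dN\Big\},\qquad
\mathcal M_{\rm unrec}\asymp\min\Big\{1,\ \sqrt{\frac dN}+(\alpha-1)^2\,T\log^2m\Big\},$$
*where the implied constants are universal. The upper bounds are attained without adaptivity.*

See Appendix D for the proof. The recorded rate follows from standard arguments and serves as the baseline.

The two terms in the unrecorded rate have different causes. The first appears already when the human either sees the state or sees nothing. The learner cannot tell the informed comparisons from the guesses, so it cannot discard the guesses. The second comes from Example 4.5, which is therefore the worst case up to a constant factor.

The floor is different from the misspecification error in Theorem 5.4 of Lang et al. (2024). That error arises from an inaccurate model of $B$ and disappears as the model improves. Here the model is exact.

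## 6 Conclusions

The ambiguity theorem of Lang et al. extends to unrecorded observations under every kernel when the evaluator is Bayesian. On three or more sequences, it does so for no other updating rule. Even in the Bayesian case, the best worst-case error is the square root of what a record would allow. These results favor interfaces that control or log what evaluators see, since an exact model of the evaluator cannot replace that information.

**Limitations.** Our lower bounds are worst-case. The kernels are tuned to the updating rule, and we do not claim that exact cancellation is typical. Theorem 4.4 may need large returns, and it does not cover discontinuous rules or rules that depend on more than likelihood ratios. Theorem 5.1 concerns the identifiable part of the return function, so its upper bounds alone do not bound policy regret.

## References

- A. Billot, I. Gilboa, D. Samet, D. Schmeidler. Probabilities as similarity-weighted frequencies. *Econometrica*, 2005.
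- A. Caplin, D. Martin. A testable theory of imperfect perception. *Economic Journal*, 2015.
- C. Chambers, Y. Masatlioglu, C. Raymond. Coherent distorted beliefs. Preprint, 2024.
- P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, D. Amodei. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- G. de Clippel, X. Zhang. Non-Bayesian persuasion. *Journal of Political Economy*, 2022.
- A. Gonen, S. Shalev-Shwartz. Average stability is invariant to data preconditioning: Implications to exp-concave empirical risk minimization. *JMLR*, 2018.
- D. Grether. Bayes rule as a descriptive model: The representativeness heuristic. *Quarterly Journal of Economics*, 1980.
- C. Gualdani, S. Sinha. Identification in discrete choice models with imperfect information. arXiv:1911.04529, 2019.
- T. Koren, K. Levy. Fast rates for exp-concave empirical risk minimization. *NeurIPS*, 2015.
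- L. Lang, D. Foote, S. Russell, A. Dragan, E. Jenner, S. Emmons. When your AIs deceive you: Challenges of partial observability in reinforcement learning from human feedback. *NeurIPS*, 2024. arXiv:2402.17747.
- L. Lang, P. Forré. Modeling human beliefs about AI behavior for scalable oversight. arXiv:2502.21262, 2025.
- G. Patrini, F. Nielsen, R. Nock, M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016.
- N. Quadrianto, A. Smola, T. Caetano, Q. Le. Estimating labels from label proportions. *JMLR*, 2009.
- N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, M. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*, 2016.
- X. Shi, M. Shum, W. Song. Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. *Econometrica*, 2018.
- A. Siththaranjan, C. Laidlaw, D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.
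- J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate, A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. *ICML*, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Whitmeyer. Blackwell-monotone updating rules. arXiv:2302.13956, 2023.
- W. Xing. Attention-limited reward learning: Information-theoretic limits of human comparisons. arXiv:2607.04590, 2026.
- R. Zolnouri, S. Cayci. Preference-based reward learning under partial observability with inexact dynamics. arXiv:2606.30271, 2026.

# Appendix

Appendix A treats Bayesian humans, and Appendix B proves the characterization. Appendix C analyzes Example 4.5. Appendix D proves the minimax rates.

## A Identifiability for Bayesian Humans

**Lemma A.1.** *Let $\mu$ have full support on $X$. Let $\nu$ be the observation marginal and $\mathbf B_\mu$ the posterior operator of the joint law $\mu(x)O(y\mid x)$. For any human belief $B$ and any $G,f\in\mathbb R^X$,*
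$$\mathbb E_{\mu\otimes\mu}\big[(p_G-\tfrac12)\,\partial f\big]=\mathbb E_{\nu\otimes\nu}\big[(q_G-\tfrac12)\,\partial\mathbf B_\mu f\big].$$

*Proof.* Draw $(x,y)$ and $(x',y')$ independently from the joint law, and then draw $Z$. Conditioning on $(x,x')$ shows that the left side is $\mathbb E[Z\,\partial f(x,x')]$. Given $(y,y')$, the choice $Z$ is independent of $(x,x')$. Conditioning on $(y,y')$ therefore gives the right side. ∎

*Proof of Theorem 4.1.* Suppose $p_G=p_{\tilde G}$. Apply the lemma to $G$ and to $\tilde G$ with $f=G-\tilde G$, and subtract. Since $\mathbf B=\mathbf B_\mu$,
$$0=\mathbb E_{\nu\otimes\nu}\Big[\big(\sigma(\partial\mathbf BG)-\sigma(\partial\mathbf B\tilde G)\big)\big(\partial\mathbf BG-\partial\mathbf B\tilde G\big)\Big].$$
As $\sigma$ is strictly increasing, the integrand is nonnegative and vanishes only where $q_G=q_{\tilde G}$. Since $\nu$ has full support on $Y$, we get $q_G=q_{\tilde G}$. The converse is immediate, and the last claim follows from Proposition 3.1. ∎

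*Proof of Proposition 4.2.* Convexity follows from $\psi''=\sigma'>0$. By Lemma A.1, $\mathbb E[Z\,\partial F(x,x')]=\mathbb E[Z\,\partial\mathbf BF(y,y')]$. Hence $\mathbb E\hat{\mathcal L}(F)=\mathbb E[\psi(\partial\mathbf BF)-Z\,\partial\mathbf BF]$. ∎

## B Proof of Theorem 4.4

Write $[a,b]$ for the line segment between $a$ and $b$, $e_x$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $u=\mathbf 1/n$. We say that $\varphi$ *preserves betweenness* if $\varphi([a,b])\subseteq[\varphi(a),\varphi(b)]$ for all $a,b\in\Delta_n$.

### B.1 A Failure of Betweenness Creates Ambiguity

For vectors $a,b$, let $a\wedge b=ab^{\mathsf T}-ba^{\mathsf T}$. The function $h=q_G-q_{\tilde G}$ is antisymmetric, so as $n\times n$ matrices,
$$p_G-p_{\tilde G}=\sum_{\{y,y'\}}h(y,y')\;\ell_y\wedge\ell_{y'}.\tag{1}$$
The sum runs over unordered pairs of distinct observation sequences.

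**Proposition B.1.** *Let $n\geq3$, and suppose that the updating rule $\varphi$ does not preserve betweenness. Then there are an MDP with $n$ state sequences, horizon one and two actions, an observation kernel, and return functions $G,\tilde G$ with the following properties. The distributions $O(\cdot\mid x)$ are linearly independent, $\ker\mathbf B=\{0\}$, and $p_G=p_{\tilde G}$. The two return functions have different unique optimal initial actions.*

*Proof.* The MDP has $\gamma=1$, a start state with reward zero and its own observation, and final states $1,\dots,n$. Every vector in $\mathbb R^n$ is then a return function. Any finite family of nonzero nonnegative vectors with sum $\mathbf 1$ is the family of likelihood vectors of a kernel.

**Step 1: segments on which the valuation rises and falls.** Choose $a,b$ and $t_0\in(0,1)$ such that $\varphi((1-t_0)a+t_0b)\notin[\varphi(a),\varphi(b)]$. Strictly separate this point from the segment by a vector $D$, and put $f(\ell)=\langle\varphi(\ell),D\rangle$. After scaling $D$ and adding a multiple of $\mathbf 1$,
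$$f(a)<0,\qquad f\big((1-t_0)a+t_0b\big)>1,\qquad f(b)<0.\tag{2}$$

By continuity, (2) persists when $a$ and $b$ range over small relatively open neighborhoods in $\Delta_n$. Each neighborhood spans $\mathbb R^n$. By bilinearity, the resulting wedges span the space of antisymmetric matrices, which has dimension $K=\binom n2$. Choose pairs $(a_k,b_k)$ satisfying (2) such that the matrices $\Lambda_k=a_k\wedge b_k$, $k=1,\dots,K$, form a basis. For $c_k(t)=(1-t)a_k+tb_k$, we have
$$c_k(t)\wedge c_k(t')=(t'-t)\Lambda_k.\tag{3}$$

**Step 2: pairs at separated values.** One of $[0,\frac14]$ and $[\frac34,1]$ has distance at least $1/4$ from $f(u)$. Call it $I$. Put $\delta=1/(24K)$. Inside $I$, choose $2K$ closed intervals of length $\delta$ with mutual distances at least $2\delta$, and index them by $j=(k,\pm)$.

By (2), the function $f\circ c_k$ crosses the interval of $(k,-)$ upward on $[0,t_0]$, and crosses the interval of $(k,+)$ downward on $[t_0,1]$. For each $j$, take the first points in the corresponding range at which $f\circ c_k$ equals the upper and the lower endpoint. Call them $\ell_j^{\rm hi}$ and $\ell_j^{\rm lo}$. By (3), $\ell_j^{\rm hi}\wedge\ell_j^{\rm lo}$ is a positive multiple of $\Lambda_k$ for $j=(k,+)$ and a negative multiple for $j=(k,-)$.

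**Step 3: the return functions.** Since $n\geq3$, there is $V\ne0$ orthogonal to $\mathbf 1$ and $D$. For $L>0$, set
$$G=2LD+V,\qquad\tilde G=LD-V.$$
Let $g(\ell)=\langle\varphi(\ell),V\rangle$, so that $|\partial g|\leq C:=2\|V\|_\infty$. As a function of two likelihood vectors,
$$h=\sigma(2L\,\partial f+\partial g)-\sigma(L\,\partial f-\partial g)=\sigma(-L\,\partial f+\partial g)-\sigma(-2L\,\partial f-\partial g).$$
Using $\sigma(a)\leq e^a$ and antisymmetry gives
$$|h|\leq e^{C-2L\delta}\quad\text{whenever }|\partial f|\geq2\delta.\tag{4}$$
On the pair $(\ell_j^{\rm hi},\ell_j^{\rm lo})$ we have $\partial f=\delta$, so $e^{L\delta}h\to e^{\partial g}>0$ as $L\to\infty$. Hence there are constants $A_j>0$ with
$$e^{L\delta}\,h(\ell_j^{\rm hi},\ell_j^{\rm lo})\;\ell_j^{\rm hi}\wedge\ell_j^{\rm lo}\longrightarrow\pm A_j\Lambda_k\qquad\text{for }j=(k,\pm).\tag{5}$$

**Step 4: a family of kernels.** For $\varepsilon>0$ and $s\in[-\frac12,\frac12]^K$, put
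$$w_{k,+}=\varepsilon\sqrt{(1+s_k)/A_{k,+}},\qquad w_{k,-}=\varepsilon\sqrt{1/A_{k,-}}.$$
The kernel has the following likelihood vectors:

- $w_j\ell_j^{\rm hi}$ and $w_j\ell_j^{\rm lo}$ for each $j$;
- $e^{-2L\delta}e_x$ for each $x$;
- the remainder $z$ that makes the total equal to $\mathbf 1$.

Fix $\varepsilon$ so small that, for all $s$ and all large $L$, the vector $z$ is positive and $|f(z)-f(u)|\leq1/8$. Then $f(z)$ has distance at least $1/8\geq2\delta$ from $I$.

Consider a pair in (1) other than the $2K$ pairs $\{w_j\ell_j^{\rm hi},w_j\ell_j^{\rm lo}\}$. Either it contains a vector $e^{-2L\delta}e_x$, or (4) applies to it. In both cases it contributes $O(e^{-2L\delta})$, uniformly in $s$. Scaling a likelihood vector does not change $h$, so (5) gives
$$\varepsilon^{-2}e^{L\delta}\,(p_G-p_{\tilde G})=\sum_{k=1}^K\big(s_k+r_{L,k}(s)\big)\Lambda_k,$$
where $r_L$ is continuous in $s$ and tends to zero uniformly as $L\to\infty$.

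**Step 5: exact cancellation.** Fix $L$ so large that $s\mapsto-r_L(s)$ maps the cube $[-\frac12,\frac12]^K$ into itself. By Brouwer's theorem it has a fixed point. At that point, $p_G=p_{\tilde G}$.

The observations with likelihood vectors $e^{-2L\delta}e_x$ make the distributions $O(\cdot\mid x)$ linearly independent. They also give $\ker\mathbf B=\{0\}$, because $\varphi(e_x)=e_x$.

Finally, let the two actions lead to the distributions $u+\rho V$ and $u-\rho V$, with $\rho>0$ small enough that both are positive. The advantage of the first action is $2\rho\|V\|_2^2$ under $G$ and $-2\rho\|V\|_2^2$ under $\tilde G$. ∎

### B.2 Betweenness Forces Bayes' Rule

The next lemma is close to the theorem of Billot et al. (2005), which assumes strict betweenness. We give a direct proof under our hypotheses.

**Lemma B.2.** *If $n\geq3$ and an updating rule $\varphi$ preserves betweenness, then it is Bayes' rule for the prior $\mu=\varphi(u)$, which has full support.*

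*Proof.* Let $i\ne j$ and $\ell_i,\ell_j>0$, and let $\ell^{ij}$ be the normalized restriction of $\ell$ to $\{i,j\}$. Then $\ell$ is a convex combination of $\ell^{ij}$ and a vector that vanishes at $i$ and $j$. Betweenness and the support condition give
$$\big(\varphi_i(\ell),\varphi_j(\ell)\big)=c\,\big(\varphi_i(\ell^{ij}),\varphi_j(\ell^{ij})\big)\quad\text{for some }c\in[0,1].\tag{6}$$

Parametrize the interior of the edge $[e_i,e_j]$ by $a=\log(\ell_i/\ell_j)$. Let $I_{ij}$ be the set of $a$ for which $\varphi_i$ and $\varphi_j$ are both positive, and define $F_{ij}(a)=\log(\varphi_i/\varphi_j)$ there. The rule maps the edge continuously into itself and fixes its endpoints. Thus $I_{ij}$ is open and nonempty.

Take distinct $i,j,k$, and let $a\in I_{ij}$ and $b\in I_{jk}$. Let $\ell$ have support $\{i,j,k\}$ with $\log(\ell_i/\ell_j)=a$ and $\log(\ell_j/\ell_k)=b$. By (6), the numbers $\varphi_i(\ell),\varphi_j(\ell),\varphi_k(\ell)$ are positive multiples of one another. They sum to one, so all are positive. Applying (6) to $i,k$ gives
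$$a+b\in I_{ik},\qquad F_{ik}(a+b)=F_{ij}(a)+F_{jk}(b).\tag{7}$$

Since $I_{kj}=-I_{jk}$, two applications of (7) show that $I_{ij}+(I_{jk}-I_{jk})\subseteq I_{ij}$. The set $I_{jk}-I_{jk}$ contains a neighborhood of zero, so $I_{ij}=\mathbb R$. By (6), $\varphi(\ell)$ therefore has the same support as $\ell$.

Setting $a=0$ or $b=0$ in (7) shows that all the functions $F_{ij}-F_{ij}(0)$ coincide. Their common value is continuous and additive, so it equals $a\mapsto\alpha a$ for some real $\alpha$. Also, $F_{ij}(0)=\log(\mu_i/\mu_j)$ by (6) at $\ell=u$. Hence $\varphi_x(\ell)\propto\mu_x\ell_x^\alpha$ on the support of $\ell$.

Now consider the likelihood vectors $(2,0,1)/3$ and $(0,2,1)/3$, padded with zeros. The linear functional
$$b\mapsto b_1/\mu_1+b_2/\mu_2-2^\alpha b_3/\mu_3$$
vanishes on both of their images. By betweenness, it vanishes on the image of their midpoint, which is proportional to $(\mu_1,\mu_2,\mu_3)$. Thus $2=2^\alpha$ and $\alpha=1$. ∎

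*Proof of Theorem 4.4.* Theorem 4.1 shows that 1 implies 2, and Proposition 3.1 shows that 2 implies 3. If 1 fails, then $\varphi$ does not preserve betweenness by Lemma B.2. Proposition B.1 then gives a counterexample to 3 of the stated form. ∎

**Remark B.3.** For $n=2$, statement 2 holds whenever $\varphi_1(\ell)$ is nondecreasing in $\ell_1$. To see this, order each pair in (1) by likelihood ratio. The $(1,2)$ entries of all terms then have the same weak sign, and such an entry vanishes only if $h(y,y')=0$.

Without the support condition, a fixed mixture of the Bayesian posterior and the prior also satisfies statement 2. If the posterior has weight $\theta$, this human chooses like a Bayesian with return function $\theta G$, so Theorem 4.1 applies.

## C Proof of Proposition 4.6

Write $P_c(z)$ for the message probabilities, and put $\eta=(\alpha-1)\log k$. The tags are independent and uniform under the prior. The human's weight on procedure $c$ is therefore a product over time of the factors
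$$\frac1k\sum_jP_O(z,j'\mid c,j)^\alpha=\begin{cases}P_c(z)^\alpha\,k^{-1}&\text{if }c\text{ copies on }z,\\P_c(z)^\alpha\,k^{-\alpha}&\text{otherwise.}\end{cases}$$
Since $\kappa^\alpha=k^{\alpha-1}=e^\eta$, the ratios of the factors for $+$ and $-$ are $1,1,e^\eta,e^{-\eta}$ for $z=1,2,3,4$. Let $W$ be the number of messages equal to 3 minus the number equal to 4. The human's log-odds for $+$ are $\eta W$, and so
$$\mathbf BG_0=\tanh(\eta W/2).\tag{8}$$

**Part 1.** Suppose $\mathbf B\mathbf\Gamma R=0$. Consider observation sequences whose messages all equal 3. Conditional on $+$, the human believes the displayed tags. Conditional on $-$, the human considers the tags uniform. Both procedures have positive weights that do not depend on the displayed tags. Changing one displayed tag thus shows that $R(+,\cdot)$ is constant. Using message 4 shows the same for $R(-,\cdot)$.

Hence $\mathbf\Gamma R=tG_0+c$ for constants $t,c$. Since $\eta\ne0$ and $W$ takes the values $0$ and $1$, equation (8) forces $t=c=0$.

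**Part 2.** Under every state sequence, $W$ is a sum of $T$ independent variables with values $-1,0,1$ and probabilities $\frac14,\frac12,\frac14$. In any comparison under $tG_0$, the two valuations are therefore independent and identically distributed. As $\sigma(a)+\sigma(-a)=1$, the choice probability is $1/2$.

**Part 3.** We have $\mathbb EW^2=T/2$ and $\mathbb EW^4=T/2+3T(T-1)/4\leq3(T/2)^2$. The Paley–Zygmund inequality gives $\Pr(W^2\geq T/4)\geq1/12$. The variable (8) has mean zero, and $\tanh a\geq\frac34\min\{1,a\}$ for $a\geq0$. Hence
$$v\geq\tfrac1{12}\tanh^2\big(|\eta|\sqrt T/4\big)\geq\tfrac1{400}\min\{1,\eta^2T\}.$$

A learner with the record can compute $Z\,\partial\mathbf BG_0(y,y')$, which has second moment $v/2$. Since $\sigma'\geq1/10$ on $[-2,2]$, its mean is at least $v/5$ under $G_0$ and at most $-v/5$ under $-G_0$. By Chebyshev's inequality, the sign of its sample mean is wrong with probability at most $25/(2Nv)$. ∎

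## D Proof of Theorem 5.1

For $F\in\mathcal G$, all logits $\partial\mathbf BF$ lie in $[-2,2]$, where $\frac1{10}\leq\sigma'\leq\frac14$. We also use the identity $\mathbb E_{\nu\otimes\nu}(\partial f)^2=2\operatorname{Var}_\nu f$. The estimate $\hat G=0$ always has error at most $1$. In both upper bounds below, the learner samples all sequences independently from $\mu_\alpha$.

### D.1 The Upper Bound without a Record

Let $B'$ be the true posterior of the joint law $P(x,y)=\mu_\alpha(x)O(y\mid x)$. We first compare it to the human's belief. Write $H(r,r')=\|\sqrt r-\sqrt{r'}\|_2$ for the Hellinger distance.

**Lemma D.1.** *For $\alpha\geq1/2$ and $m\geq6$,*
$$\mathbb E_{y\sim\nu}\,H^2\big(B(\cdot\mid y),B'(\cdot\mid y)\big)\leq16\,(\alpha-1)^2(T+1)\log^2m.$$

*Proof.* Let $r$ be a distribution on at most $m$ points, and let $r_a\propto r^a$ on its support. For $a\geq1/2$, differentiation gives
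$$\Big\|\frac{d}{da}\sqrt{r_a}\Big\|_2^2=\frac14\operatorname{Var}_{r_a}(\log r)=\frac1{4a^2}\operatorname{Var}_{r_a}(\log r_a)\leq\mathbb E_{r_a}\log^2r_a.$$
Under $r_a$, we have $\Pr(-\log r_a>\log m+t)\leq e^{-t}$. The right side above is therefore at most $(\log m+\sqrt2)^2\leq4\log^2m$. Integrating between $1$ and $\alpha$ yields $H(r,r_\alpha)\leq2|\alpha-1|\log m$.

Let $Q(x,y)=\mu_\alpha(x)O_\alpha(y\mid x)$. Its posterior is $B$. Given $x$, both $P$ and $Q$ are product distributions, with factors of the form $r$ and $r_\alpha$. Squared Hellinger distance is subadditive over products, so
$$H^2(P,Q)\leq4(\alpha-1)^2(T+1)\log^2m.$$
Let $\nu_Q$ be the observation marginal of $Q$, and let $\nu B$ denote the joint law $\nu(y)B(x\mid y)$. The square root of the quantity in the lemma is
$$H(\nu B,P)\leq H(\nu B,Q)+H(Q,P)=H(\nu,\nu_Q)+H(Q,P)\leq2H(P,Q).\qquad∎$$

For $F\in\mathcal G$, define linear functionals on $\operatorname{im}\mathbf\Gamma$ by
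$$M_F(f)=\mathbb E_{\mu_\alpha\otimes\mu_\alpha}\big[(p_F-\tfrac12)\,\partial f\big],\qquad\hat M(f)=\frac1N\sum_iZ_i\,\partial f(x_i,x_i').$$
Put $\|M\|=\sup_{f\in\mathcal G}|M(f)|$. The learner outputs a minimizer $\hat G\in\mathcal G$ of $F\mapsto\|M_F-\hat M\|$.

Let $\xi=\|M_G-\hat M\|$. Choose an orthonormal basis $(f_j)$ of $\operatorname{im}\mathbf\Gamma$ in $L^2(\mu_\alpha)$. It has at most $d$ elements. Since $\mathcal G$ lies in the unit ball,
$$\mathbb E\xi^2\leq\sum_j\operatorname{Var}\hat M(f_j)\leq\sum_j\frac{\mathbb E(\partial f_j)^2}{4N}\leq\frac d{2N}.$$

Set $D=\hat G-G$ and $h=q_{\hat G}-q_G$. We have $D/2\in\mathcal G$ and $\|M_{\hat G}-M_G\|\leq2\xi$. Lemma A.1 therefore gives
$$\mathbb E_{\nu\otimes\nu}[h\,\partial\mathbf B'D]\leq4\xi.$$
Define
$$A=\mathbb E_{\nu\otimes\nu}[h\,\partial\mathbf BD],\qquad\zeta^2=\mathbb E_{\nu\otimes\nu}\big(\partial(\mathbf B-\mathbf B')D\big)^2.$$
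The bounds on $\sigma'$ imply $\operatorname{err}(\hat G,G)\leq5A$ and $\mathbb E_{\nu\otimes\nu}h^2\leq A/4$. By Cauchy–Schwarz,
$$A\leq4\xi+\tfrac12\zeta\sqrt A\leq4\xi+\tfrac12A+\tfrac18\zeta^2.$$
Hence $\operatorname{err}(\hat G,G)\leq40\xi+\frac54\zeta^2$.

We have $\|D\|_\infty\leq2$, and $\|r-r'\|_1\leq2H(r,r')$ for any two distributions. It follows that $\zeta^2\leq32\,\mathbb E_\nu H^2(B,B')$. For $\alpha\geq1/2$, Lemma D.1 now gives
$$\mathbb E\operatorname{err}(\hat G,G)\leq30\sqrt{d/N}+640\,(\alpha-1)^2(T+1)\log^2m.$$
For $\alpha<1/2$, the claimed rate is at least $\frac14\log^26$, so $\hat G=0$ suffices.

### D.2 The Upper Bound with a Record

We use the leave-one-out argument of Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018). Let
$$a_i(F)=\partial\mathbf BF(y_i,y_i'),\qquad L_i(F)=\psi(a_i(F))-Z_ia_i(F),\qquad\mathcal L(F)=\mathbb EL_i(F).$$
As a function of $a_i\in[-2,2]$, the loss is $1$-Lipschitz and $\frac1{10}$-strongly convex. The learner minimizes the empirical loss over the convex set $\mathcal G$, with a fixed tie-breaking rule.

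Take $N+1$ samples. Let $F^*$ minimize their total loss, and let $F_i$ be the learner's output when sample $i$ is omitted. The vectors $(a_j(F))_j$ for $F\in\operatorname{im}\mathbf\Gamma$ form a subspace of $\mathbb R^{N+1}$ of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto it. With $b=(a_j(F_i-F^*))_j$,
$$\tfrac1{20}\|b\|_2^2\leq\sum_j\big(L_j(F_i)-L_j(F^*)\big)\leq L_i(F_i)-L_i(F^*)\leq|b_i|\leq\sqrt{\Pi_{ii}}\,\|b\|_2.$$
The first inequality uses strong convexity and the optimality of $F^*$. The second uses the optimality of $F_i$. It follows that $L_i(F_i)-L_i(F^*)\leq20\,\Pi_{ii}$.

Average over $i$, use $\sum_iL_i(F^*)\leq\sum_iL_i(G)$, and take expectations. This gives
$$\mathbb E\mathcal L(\hat G)-\mathcal L(G)\leq\frac{20d}{N+1}.$$
Since $\mathbb E[Z_i\mid y_i,y_i']=\psi'(a_i(G))$, strong convexity also gives $\mathcal L(F)-\mathcal L(G)\geq\operatorname{err}(F,G)/10$. Thus $\mathbb E\operatorname{err}(\hat G,G)\leq200d/N$.

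### D.3 Lower Bounds from Erasures

Let $k=\lfloor d/2\rfloor-1\geq d/4$ and $\gamma=1$. From a start state, the agent chooses one of $2k$ states $(i,\pm)$ and then enters an absorbing state. The start and absorbing states are observed and have reward zero. The state $(i,\pm)$ is revealed with probability $\lambda$, and otherwise gives a common blank observation.

The prior is uniform, and $\mu_\alpha=\mu$. For every $\alpha$, the belief is a point mass after a revealing observation and uniform after a blank.

For $\theta\in\{\pm1\}^k$ and $\delta\in(0,1]$, set $G_\theta(i,\pm)=\pm\delta\theta_i$. A blank then has value zero. Assume
$$\lambda^2\delta^2\leq\frac k{40N}.\tag{9}$$
We apply Assouad's method (see Tsybakov, 2009) to unrecorded feedback.

Flipping $\theta_i$ affects only comparisons involving $(i,+)$ or $(i,-)$. For those, it changes the logit by at most $4\lambda\delta$ in expected absolute value, and hence the choice probability by at most $\lambda\delta$. Every choice probability $p$ satisfies $p(1-p)\geq1/10$. Bounding KL divergence by $\chi^2$ divergence, each affected comparison contributes at most $10\lambda^2\delta^2$.

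Let $P_\theta$ be the law of the whole transcript, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Each comparison involves at most two indices. For any adaptive learner, the chain rule gives
$$\sum_i\mathrm{KL}(P_\theta\,\|\,P_{\theta^i})\leq20N\lambda^2\delta^2.$$
By Pinsker's inequality, Jensen's inequality and (9), the average of $\mathrm{TV}(P_\theta,P_{\theta^i})$ over $i$ and $\theta$ is at most $1/2$. For uniform $\theta$, any estimate of $\theta$ is therefore wrong in at least $k/4$ coordinates in expectation.

Keeping only the revealing observations in the variance, we have
$$\operatorname{err}(\hat G,G_\theta)\geq\frac\lambda{4k}\sum_i\big(\hat G(i,+)-\hat G(i,-)-2\delta\theta_i\big)^2.$$
Estimate $\theta_i$ by the sign of $\hat G(i,+)-\hat G(i,-)$, breaking ties arbitrarily. Each wrong coordinate contributes at least $\lambda\delta^2/k$. The worst-case expected error is thus at least $\lambda\delta^2/4$.

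Taking $\delta=1$ and $\lambda=\min\{1,\sqrt{k/(40N)}\}$ gives
$$\mathcal M_{\rm unrec}\geq\tfrac14\min\big\{1,\sqrt{d/(160N)}\big\}.\tag{10}$$
If $\lambda=1$, the record adds no information. Taking $\delta^2=\min\{1,k/(40N)\}$ then gives $\mathcal M_{\rm rec}\geq\frac14\min\{1,d/(160N)\}$.

### D.4 The Error Floor

For $\alpha\ne1$, use Example 4.5 with $k=\lfloor m/2\rfloor-1\geq2$. It has $2k+1\leq d$ states, each with at most $2k+2\leq m$ possible observations. By symmetry, $\mu_\alpha=\mu$. Moreover, $k^3\geq4k\geq m$, so $\log k\geq\frac13\log m$.

By Proposition 4.6, every learner's unrecorded transcript has the same law under $G_0$ and $-G_0$. For every output $\hat G$, the parallelogram identity gives
$$\operatorname{err}(\hat G,G_0)+\operatorname{err}(\hat G,-G_0)\geq2\operatorname{Var}_\nu(\mathbf BG_0)=2v.$$
Hence, for every $N$,
$$\mathcal M_{\rm unrec}\geq v\geq\tfrac1{3600}\min\big\{1,(\alpha-1)^2T\log^2m\big\}.$$
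Together with (10), this proves the lower bound on $\mathcal M_{\rm unrec}$ and completes the proof of Theorem 5.1. ∎
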